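# Choice Bandits: A Short Regret Analysis of Winner Beats All

Claude

*Autonomous unpublished manuscript*

## Abstract

In a choice bandit problem, a learner repeatedly offers at most $k$ of $n$ arms and sees which one is chosen. The main theorem of Agarwal, Johnson and Agarwal [1] bounds the regret of their Winner Beats All (WBA) algorithm by $O(n^2\log n+n\log T)$ whenever there is a generalized Condorcet winner. We give a short analysis, made of three expectation computations and no tail bounds. It yields both bounds of that theorem for all $n$ and $k$, with explicit constants, a sharper dependence on the gaps, and a weaker condition on the tuning parameter. One qualification is unavoidable: the theorem is false for the pseudocode as printed, whose regret can be $\Omega(T^{0.9})$. We prove it for WBA with three corrections. Each enforces a property that the original proof takes for granted, and we show that none can be omitted.

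## 1 Introduction

Dueling bandits model learning from comparisons between two arms. Choice bandits [1] allow larger comparisons: the learner offers a set of arms and observes a single winner. The WBA algorithm offers the arms that still look plausible together with an *anchor* arm, and keeps a record of each arm's results against each anchor.

The difficulty in analyzing WBA is that the odds between two arms depend on what else is offered, so these records are not i.i.d. The analysis in [1] proves a concentration inequality for them, uses it to bound the number of informative comparisons, and then bounds the regret paid while waiting for each comparison.

Our main observation is that these steps can be skipped. When the best arm is the anchor, the regret due to another arm *equals* the expected growth of the anchor's lead over that arm. The elimination test caps this lead, and hence caps the regret. The remaining trials are handled by a geometric series and a telescoping sum.

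The printed algorithm lacks three properties that the proof in [1] relies on. We restore them, leaving the counts and the elimination test unchanged, and give counterexamples showing why this is needed.

**Related Work.** (1) The closest work is [1]. From it we keep the division of the regret into three parts, the halving argument for the size of a round, and the idea of coupling choices with worst-case coins. We do not need its concentration lemma, its integration by parts, its split at a sufficient sample size, or its coin-grouping bound. We assume none of its results. (2) That analysis builds on the analysis of RMED by Komiyama et al. [2], from which comes the device of bounding the number of rejection times by an exponentiated divergence. (3) Our Lemma 2 bounds a regret in terms of itself, in the spirit of Zimmert and Seldin [3]. Such arguments give short analyses of other algorithms, for dueling bandits [4] and for the pairwise-subset choice model [5]. They do not cover WBA. (4) Chen and Frazier [6] also study the lead of one arm over another as a random walk. (5) Haddenhorst et al. [7] study identification of the generalized Condorcet winner rather than regret. (6) We recall that Arpit Agarwal's doctoral thesis treats a "lazy" variant of WBA with a bound in terms of per-arm gaps. We could not consult it, and claim no priority for that form of the bound.

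**Organization.** Section 2 defines the problem and Section 3 the algorithm. Section 4 contains the regret bound and its complete proof. Section 5 states the counterexamples, which are verified in the supplementary material. Section 6 concludes.

## 2 Problem Setup and Preliminaries

Fix $2\le k\le n$. On trial $t$ the learner plays a set $S_t\subseteq[n]$ with $|S_t|\le k$. It observes $y_t\in S_t$, which equals $i$ with probability $P_{i|S_t}$ given the past.

**Choice Models.** We assume the *generalized Condorcet condition* (GCC): some arm $i^*$ satisfies $P_{i^*|S}>P_{i|S}$ whenever $i^*,i\in S$ and $i\ne i^*$. In particular, $P_{i^*|S}\ge 1/|S|$. We abbreviate $i^*$ to $*$ in subscripts. For $i\neq i^*$, let

$$\Delta_i=\min_{S\supseteq\{i^*,i\},\ |S|\le k}\ \frac{P_{*|S}-P_{i|S}}{P_{*|S}+P_{i|S}},\qquad \Delta=\min_{i\ne i^*}\Delta_i\in(0,1].$$

Let $\Delta_{\max}$ be the largest of the same ratios, over all $i$ and $S$. Thus $\Delta$ and $\Delta_{\max}$ are the quantities $\Delta^{\rm GCC}_{\min}$ and $\Delta^{\rm GCC}_{\max}$ of [1]. In the multinomial logit (MNL) model, $P_{i|S}\propto e^{v_i}$, so

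$$\Delta_i=\Delta^{\rm MNL}_{i^*i}:=\frac{e^{v_*}-e^{v_i}}{e^{v_*}+e^{v_i}}.$$

**Regret Notion.** The regret is $R(T)=\sum_{t\le T}r(S_t)$, where

$$r(S)=\sum_{i\in S}\big(P_{*|S\cup\{i^*\}}-P_{i|S\cup\{i^*\}}\big)\le |S|.$$

## 3 Algorithm

Each trial has an anchor $a_t\in S_t$. For $i\ne j$, consider those of the first $t$ trials in which $j$ was the anchor and $i$ was offered. Let $W_{ij}(t)$ and $L_{ij}(t)$ count the ones in which $i$ and $j$, respectively, were chosen. Put

$$N_{ij}=L_{ij}+W_{ij},\qquad D_{ij}=L_{ij}-W_{ij},$$

so that $D_{ij}$ is the lead of anchor $j$ over $i$.

Let $d$ be the Bernoulli KL-divergence. Define $\varphi(w,l)=(w+l)\,d\big(\tfrac{w}{w+l},\tfrac12\big)$ for $w<l$, and $\varphi(w,l)=0$ otherwise. Arm $i$ is *rejected at time $t$* if some $S\subseteq[n]\setminus\{i\}$ satisfies

$$\sum_{j\in S}\varphi\big(W_{ij}(t),L_{ij}(t)\big)\ \ge\ |S|\log(nC)+\log t. \tag{3.1}$$

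This is exactly the condition $\mathcal J_i(t,C)=1$ of [1].

For $j\neq i$, say that $j$ *beats* $i$ if $D_{ij}\ge D_{ji}$. Of any two arms, at least one beats the other. An arm is *unbeaten* if no arm beats it.

**Algorithm 1** Winner Beats All, corrected

Start with the active set $A=[n]$ and repeat the following *round*. The counts are updated after every trial.

1. Set $U\leftarrow A$.
2. Choose an anchor $a\in[n]$ that beats the most arms of $U$. Break ties in favor of an unbeaten arm, if there is one.
3. Choose a largest set $B\subseteq U$ of at most $k-1$ arms beaten by $a$.
4. Play $B\cup\{a\}$, padded with arms of $A$ until it has $k$ arms or contains $A$. Observe the choice $y$.
5. (*Run-offs.*) If $y\ne a$, play $\{a,i\}$ with anchor $a$ for each $i\in B\setminus\{y\}$.
6. Set $U\leftarrow U\setminus B$. If $U\neq\emptyset$ and $B\neq\emptyset$, return to step 2.
7. Let $A$ be the set of arms not rejected at the current time.

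We call steps 2–6 a *pass*. Run-offs count as trials and incur regret. All unspecified choices may depend arbitrarily on the past. An unbeaten arm is unique and beats all other arms, so step 2 selects it whenever it exists.

**Corrections.** Algorithm 1 differs from the pseudocode of [1] in three ways.

**(a) Pooled comparisons.** In the pseudocode, $j$ beats $i$ when $D_{ij}\ge0$, so it can happen that neither of two arms beats the other. The halving argument and Lemma 5 of [1] treat the two directions as complementary.

**(b) Anchor rule.** The pseudocode selects an anchor at the start of a round (uniformly in the first round) and selects again only when that anchor beats no arm of $U$. It maximizes the number of beaten arms in $U\cup([n]\setminus A)$, so inactive arms count too. Step 2 instead follows the verbal description in Section 4 of [1]. It ensures, as the proof there assumes, that $U$ halves and that an unbeaten arm is the anchor.

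**(c) Run-offs.** The pseudocode has no step 5. Lemma 5 of [1] assumes that playing an arm against an anchor increases their comparison count, which fails when a third arm is chosen. Step 5 supplies the missing comparison. It does nothing when $k=2$, and can be dropped when $k=O(\log n)$.

## 4 Regret Analysis

Let $V=4n+k(\log_2 n+2)$, so that $V=O(n\log n)$.

**Theorem 1.** *For every GCC model, every $C\ge\Delta^{-3}$ and every $T$, Algorithm 1 satisfies*

$$\mathbf E[R(T)]\ \le\ \frac{4nV}{\Delta^2}+\sum_{i\ne i^*}\frac{2\log(nCT)}{\Delta_i}. \tag{4.1}$$

*In particular, for every $C\ge\Delta^{-4}$ it satisfies both bounds of [1, Theorem 2]:*

$$\mathbf E[R(T)]\le O\Big(\frac{n^2\log n}{\Delta^2}\Big)+O\Big(n\log(TC)\,\frac{\Delta_{\max}}{\Delta^2}\Big), \tag{4.2}$$

*and, under MNL,*

$$\mathbf E[R(T)]\le O\Big(\frac{n^2\log n}{\Delta^2}\Big)+O\Big(\sum_{i\neq i^*}\frac{\log(TC)}{\Delta^{\rm MNL}_{i^*i}}\Big). \tag{4.3}$$

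*Without run-offs, (4.1) holds with its first term multiplied by $k$, so (4.2) and (4.3) still hold when $k=O(\log n)$.*

We let the algorithm run forever, and use one counting lemma and three expectation bounds.

**Lemma 1** (Size of a round). *The sets played in a round have total size at most $V$. Hence a round has at most $V$ trials and regret at most $V$.*

**Lemma 2** (Regret under the best anchor). *For each $i\ne i^*$,*

$$\rho_i:=\mathbf E\sum_{t\le T}\mathbb 1[a_t=i^*,\,i\in S_t]\,\big(P_{*|S_t}-P_{i|S_t}\big)\ \le\ \frac{2\log(nCT)}{\Delta_i}+2V.$$

**Lemma 3** (Rejections of the best arm). *The expected number of rounds in which $i^*$ is inactive is at most $e$.*

**Lemma 4** (Wrong anchors). *The expected number of rounds in which $i^*$ is active and some other arm serves as an anchor is at most $2(n-1)/\Delta^2$. Without run-offs it is at most $2k(n-1)/\Delta^2$.*

*Proof of Theorem 1.* The trials anchored by $i^*$ contribute $\sum_{i\neq i^*}\rho_i$. Every other trial lies in a round counted by Lemma 3 or Lemma 4. Therefore

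$$\mathbf E[R(T)]\le\sum_{i\ne i^*}\frac{2\log(nCT)}{\Delta_i}+V\Big(2(n-1)+e+\frac{2(n-1)}{\Delta^2}\Big).$$

The bracket is at most $4n/\Delta^2$, which gives (4.1). Without run-offs, the corresponding bracket is at most $4kn/\Delta^2$. For (4.2) and (4.3), absorb $\sum_i 2\log n/\Delta_i$ into the first term, and use $1/\Delta_i\le\Delta_{\max}/\Delta^2$ and $\Delta_i=\Delta^{\rm MNL}_{i^*i}$, respectively. ∎

### 4.1 Proof of Lemma 1

The sets $B$ within a round are disjoint. So the run-offs have total size at most $2n$, as do the sets played in step 4 with $|B|=k-1$.

In any other pass, $B$ contains every arm of $U$ that the anchor beats. If $U\ne\emptyset$, then by averaging some arm of $U$ beats at least $(|U|-1)/2$ arms of $U$. Such a pass therefore at least halves $|U|-1$. A pass that begins with $|U|\le1$ ends the round. Hence there are at most $\log_2n+2$ of these passes, and each plays at most $k$ arms in step 4. ∎

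### 4.2 Proof of Lemma 2

Write $D=D_{i*}$, $N=N_{i*}$ and $\Lambda=\log(nCT)$. These counts change only when $a_t=i^*$ and $i\in S_t$. Their expected increments are then $P_{*|S_t}-P_{i|S_t}$ and $P_{*|S_t}+P_{i|S_t}$, respectively. Thus

$$\rho_i=\mathbf E[D(T)]\qquad\text{and}\qquad\Delta_i\,\mathbf E[N(T)]\le\rho_i.$$

Take the last round that starts by trial $T$ and in which $i$ is active. Let $s<T$ be the number of trials before it. Either $s=0$, or (3.1) fails at time $s$ for $S=\{i^*\}$. When $D>0$, Pinsker's inequality $d(p,\frac12)\ge2(p-\frac12)^2$ gives $\varphi(W_{i*},L_{i*})\ge D^2/(2N)$. So in all cases $D(s)\le\sqrt{2\Lambda N(s)}$.

This round adds at most $V$ to $D$. Later rounds up to time $T$ add nothing, because an inactive arm is offered only as an anchor. By the AM–GM inequality, on every sample path,

$$D(T)\le\sqrt{2\Lambda N(T)}+V\le\frac{\Lambda}{\Delta_i}+\frac{\Delta_iN(T)}2+V.$$

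Taking expectations gives $\rho_i\le\Lambda/\Delta_i+\rho_i/2+V$, as required. ∎

### 4.3 Proof of Lemma 3

Let $\xi_{j,m}$, for $j\ne i^*$ and $m\ge1$, be independent and uniform on $[0,1]$. In a trial with anchor $j\neq i^*$ and $i^*\in S_t$, generate the choice as follows. First use fresh randomness to decide whether $y_t\in\{i^*,j\}$, and to draw $y_t$ if not. On the $m$-th occasion that $y_t\in\{i^*,j\}$ in such a trial with anchor $j$, choose $i^*$ exactly when

$$\xi_{j,m}\le \frac{P_{*|S_t}}{P_{*|S_t}+P_{j|S_t}}.$$

Each $\xi_{j,m}$ is read at most once, so the process has the correct law.

The threshold is at least $p=(1+\Delta)/2$. Let $X_{j,m}$ count those of $\xi_{j,1},\dots,\xi_{j,m}$ that are at most $p$. Then $W_{*j}(t)\ge X_{j,m}$ for $m=N_{*j}(t)$. Since $\varphi(w,m-w)$ is nonincreasing in $w$, we have for all $t$

$$e^{\varphi(W_{*j}(t),L_{*j}(t))}\ \le\ Y_j:=\sum_{0\le w\le l}\mathbb 1[X_{j,w+l}=w]\,e^{\varphi(w,l)}.$$

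(The term $w=l=0$ equals $1$ and covers the case $X_{j,m}>m/2$.) The $Y_j$ are independent, since $Y_j$ depends only on $(\xi_{j,m})_{m\ge1}$.

For $w\le l$, put $m=w+l$ and $q=w/m$, with $q=\frac12$ if $m=0$. Then

$$\binom mw2^{-m}e^{\varphi(w,l)}=\binom mw q^w(1-q)^l\le1.$$

Since $\Pr(X_{j,m}=w)=\binom mw2^{-m}(1+\Delta)^w(1-\Delta)^l$, it follows that

$$\mathbf E[Y_j]\le\sum_{0\le w\le l}(1+\Delta)^w(1-\Delta)^l=\frac1\Delta\sum_{w\ge0}(1-\Delta^2)^w=\Delta^{-3}\le C.$$

If $i^*$ is rejected at time $t$, then (3.1) gives

$$t\le\prod_{j\in S}\frac{Y_j}{nC}\le\prod_{j\ne i^*}\Big(1+\frac{Y_j}{nC}\Big).$$

The last product therefore bounds the number of rejection times, and its mean is at most $(1+1/n)^{n-1}\le e$. Each round in which $i^*$ is inactive directly follows a distinct rejection time. ∎

### 4.4 Proof of Lemma 4

For $j\neq i^*$, let $Z_j=D_{j*}-D_{*j}$, so that $j$ beats $i^*$ exactly when $Z_j\le0$. Call a trial a *challenge by $j$* if $Z_j\le 0$ just before it, both $i^*$ and $j$ are offered, and one of them is the anchor. Call the challenge *decisive* if $i^*$ or $j$ is chosen.

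*Every round counted by the lemma contains a challenge, and with run-offs it contains a decisive one.* There are two cases.

- If $i^*$ is put into $B$, then step 4 is a challenge by the anchor. If it is not decisive, the run-off between the anchor and $i^*$ is a decisive challenge.
- Otherwise $i^*$ stays in $U$, so the last pass has $B=\emptyset$, and $i^*$ is unbeaten at the start of that pass. It was not unbeaten when the other anchor was selected. In between, some $Z_j$ rose from $0$ to $1$, which is a decisive challenge.

It remains to count challenges. Let $M_t=e^{-\Delta Z_j(t)}$. Condition on the past, on $(S_t,a_t)$, and on $Z_j$ moving at trial $t$. The step is then $\pm1$ with mean at least $\Delta$, so the expected value of $M_t/M_{t-1}$ is at most

$$\cosh\Delta-\Delta\sinh\Delta=\sum_{m\ge0}\frac{(1-2m)\Delta^{2m}}{(2m)!}\le1-\frac{\Delta^2}2.$$

Before a challenge by $j$ we have $M_{t-1}\ge1$. Hence

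$$\mathbf E[M_{t-1}-M_t]\ge\frac{\Delta^2}{2}\,\Pr(\text{trial $t$ is a decisive challenge by } j).$$

Sum over $t$, using $M_0=1$ and $M_t\ge0$. The expected number of decisive challenges by $j$ is at most $2/\Delta^2$. Each challenge is decisive with conditional probability at least $P_{*|S_t}\ge1/k$, so the expected number of all challenges by $j$ is at most $2k/\Delta^2$. Summing over $j$ completes the proof. ∎

## 5 Lower Bounds for the Uncorrected Algorithm

The next result is not used in the proof of Theorem 1. It explains why that theorem is stated for Algorithm 1.

**Theorem 2.** *The bound (4.2) fails in each of the following cases.*

1. *For the pseudocode of [1], with or without correction (a), and with ties broken by least index, there is a GCC model with $n=5$ and $k=2$ on which $\mathbf E[R(T)]=\Omega(T^{0.9})$ for every fixed $C\ge\Delta^{-4}$.*
2. *For Algorithm 1 without correction (a), with remaining ties broken by least index, there is a GCC model with $n=k=2$ on which $\mathbf E[R(T)]=\Omega(T)$.*
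3. *For Algorithm 1 without run-offs, there are GCC models with $n=2k$ and $\Delta=1/3$, and a way of making the unspecified choices, such that $\mathbf E[R(T)]=\Omega(n^3)$ for $C=4^k$ and some $T\le k^2$.*

**Discussion.** Run-offs never occur when $k=2$, so part 1 shows that (b) is needed even given (a) and (c). Parts 2 and 3 do the same for (a) and (c). In part 3, the right side of (4.2) is $O(n^2\log n)$.

## 6 Conclusion

Once WBA has the properties its original analysis assumed, its regret bound has a short proof. Measuring regret by the best arm's lead removes the need for concentration inequalities. It also gives the leading term $\sum_{i\neq i^*}2\log T/\Delta_i$ for every GCC model, so MNL needs no separate argument.

---

# Supplementary Material

## A Proof of Lower Bounds (Theorem 2)

### A.1 The Printed Pseudocode

Let $\Delta=10^{-4}$, and let $b$ range over $\{2,3,4\}$. Consider the tournament

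$$1\to5,\qquad 5\to b,\qquad b\to1,\qquad 2\to3\to4\to2.$$

If $j\to i$, then $j$ always wins the duel $\{i,j\}$, except that arm 1 wins $\{1,b\}$ with probability $(1+\Delta)/2$. Arm 1 is always chosen from larger sets that contain it. Then $i^*=1$, and every set containing arm 5 has regret at least 1.

Draw the outcomes of the duels $\{1,b\}$ in advance, in six lists indexed by $b$ and by the anchor. Suppose for now that arm 1 is strictly behind in every nonempty prefix of every list. Under either definition of "beats", $j$ then beats $i$ exactly when $j\to i$ or the relevant counts are still zero.

At the start of a round, an arm's score is the number of arms it beats, so these scores never increase. (The printed score also has a term for the arm itself. This term never increases either, and is the same for all arms that have opened a round with every arm active, so it does not affect the argument.)

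A round has at most five trials, and $30\log2<\log C$, so all arms are active in the first six rounds. An arm that opens one of these rounds duels every arm it beats. Its score is then final: 3 for arm 5, and at most 2 for the others. So each of the arms $1,\dots,4$ opens at most one of these rounds, and arm 5 opens at least two. On the second occasion its score is final and, by the tie rule, strictly largest. Hence arm 5 opens every later round, and $R(T)\ge(T-30)/5$.

A later round with no active $b$ consists of one trial, anchored by arm 5. Any other later round increases $N_{b5}$ for some active $b$. Up to time $T$, arm $b$ is declared active only when $N_{b5}<\log_2(5CT)$. So at most $3(\log_2(5CT)+1)$ such rounds begin by time $T$. The algorithm therefore reads at most

$$M=\lfloor45+15\log_2(5CT)\rfloor$$

list entries by time $T$, and our supposition is needed only for prefixes of length at most $M$.

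By the reflection principle, $\binom{M-1}{\lfloor (M-1)/2\rfloor}\ge2^M/(2M)$ sequences of length $M$ keep arm 1 strictly behind. Each has probability at least $((1-\Delta)/2)^M$. Thus

$$\mathbf E[R(T)]\ge\frac{T-30}5\left(\frac{(1-\Delta)^M}{2M}\right)^6=\Omega(T^{0.9}),$$

because $-90\log_2(1-\Delta)<0.02$. ∎

### A.2 Without Pooled Comparisons

Let arm 2 win each duel with probability $2/3$. The first two trials are anchored by arms 1 and 2, in that order. With probability $2/9$ the anchor loses both. Then $D_{12}=-1$, so arm 2 beats no arm and arm 1 is unbeaten. This can change only if arm 2 is the anchor again, which never happens. Every later trial has regret $1/3$. ∎

### A.3 Without Run-offs

Let $k$ be large. The $2k$ arms are $i^*,a,c,f,f'$, a set $F$ of $k-2$ arms, and a set $G$ of $k-3$ arms.

**Schedule.** For as long as the algorithm permits, each round plays the following four sets, with the anchor listed first:

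$$(a;\,F,f),\qquad(a;\,G,c,f'),\qquad(i^*;\,a,F),\qquad(g;\,i^*,F).$$

Here $g\in G$ is an arm that has never lost to $i^*$. In the last two passes, $B=\{a\}$ and $B=\{i^*\}$, and $F$ is padding. There are two exceptions:

- In round 1, $f$ and $f'$ replace two arms of $F$ in the third set, and $c$ replaces $g$ in the fourth.
- After round $k$, the arms $f$ and $f'$ exchange places.

**Model.** From the first three sets of round 1, the choices are always $a$, $a$ and $i^*$. From the fourth, the choice is $c$ with probability $1/3$ and $i^*$ otherwise. From sets of size above $k$ that contain $i^*$, the choice is $i^*$.

All other sets with at least two arms are *ordinary*. Their choice probabilities are proportional to the weights $2$ for $i^*$, $0$ for $a$, and $1$ for the rest. This is a GCC model with $\Delta=1/3$. The first two sets of each round have regret $k$ each.

**A likely event.** Consider $m=\lfloor k^2/20\rfloor$ rounds. A given arm is chosen from a scheduled ordinary set with probability at most $2/k$. Its number of such wins is therefore dominated by a binomial variable with mean $8m/k\le0.4k$. By the Chernoff bound and a union bound, with probability $1/3-o(1)$, arm $c$ wins the fourth trial and no arm collects $k/2$ such wins. On this event, the following hold from the end of round 1 for as long as the schedule is followed, up to round $m$.

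- Arm $a$ is strictly ahead of every other arm except $i^*$. It gains one on each of them in each of the first $k$ rounds, and afterwards loses fewer than $k/2$.
- Arm $c$ is strictly ahead of every arm of $F\cup\{i^*\}$, and $i^*$ is strictly ahead of $a,f,f'$. No scheduled trial can reduce these leads.
- Some $g\in G$ has never lost to $i^*$, and so beats it.
- Every $N_{ij}$ is at most $2k$. All arms stay active, since $2k\log2<\log(nC)$.

**The schedule is permitted.** No arm is ever unbeaten, so it suffices to check that each anchor has maximal score. Recall that no arm beats itself.

In the first two passes of round 1, arm $a$ fails to beat exactly one arm of $U$, and every arm fails to beat at least one. In the first two passes of later rounds, $a$ fails to beat exactly two arms of $U$, and by the leads above every arm fails to beat at least two. In the third pass, $U=\{a,i^*\}$, no arm beats both, and $i^*$ beats $a$. In the fourth, $U=\{i^*\}$ and the scheduled anchor beats it.

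On the event above, the schedule therefore lasts for all $m$ rounds. At $T=4m$ we obtain $\mathbf E[R(T)]\ge(1/3-o(1))\,2km=\Omega(n^3)$. ∎
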